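# Exact Limits of Local Fairness in Pareto Efficient Two-Sided Matching on Acquaintance Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pareto efficient matching between students and schools cannot always avoid justified envy. Takeshima, Kimura, Kuroki, Wakasugi and Yokoo (2025) proposed counting only the envy between students who are adjacent in an acquaintance graph. Suppose that this graph has treewidth $k$ and that the schools' preferences are single-peaked on a common tree decomposition of width $k$. They proved that some Pareto efficient matching leaves each student envied by at most $k-1$ acquaintances. They asked whether one can instead ensure that each student envies at most $k-1$ acquaintances.

We show that the answer is no for every $k\ge2$. We also show that, for every $k\ge 2$, their bound of $k-1$ on envy received can force a student to envy arbitrarily many acquaintances in every Pareto efficient matching that satisfies it. These theorems lead to an exact characterization, for each $k\ge2$, of the pairs of bounds on envy received and envy held that can be guaranteed together with Pareto efficiency. The characterization covers single-peaked and general school preferences, and deterministic mechanisms with and without strategyproofness. Its existence half follows from the mechanisms of Takeshima et al. Our contribution is the matching impossibility half, which holds even when every school has one seat.

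## 1 Introduction

School choice systems are expected to be both efficient and fair. A matching is *Pareto efficient (PE)* if no student can be made better off without making another worse off. A student has *justified envy* toward another if she prefers that student's school to her own assignment and the school ranks her higher. Already with three students, every PE matching may contain justified envy [1, 6]. It is therefore natural to ask how little envy an efficient matching can have.

Takeshima et al. [7] studied this question when only envy between acquaintances counts. Acquaintances are the edges of a graph on the students. A matching is *locally EF-$e$* if each student has justified envy toward at most $e$ neighbors. It is *locally ERF-$r$* if each student receives justified envy from at most $r$ neighbors.

Their main theorem concerns graphs of treewidth $k$, with school preferences that are single-peaked on a tree decomposition of width $k$. In this setting, their mechanism B-LT($k+1$) is PE and locally ERF-$(k-1)$. For general school preferences, they obtain either local ERF-$k$ or local EF-$k$ by serial dictatorship, which is also strategyproof (SP).

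These results leave three gaps. First, Takeshima et al. ask whether PE and local EF-$(k-1)$ are compatible in the single-peaked setting [7, Section 6]. They are compatible for $k=1$, where both envy notions say that there is no local envy. Second, for $k\ge2$ their main theorem does not bound the envy that a student holds. Third, their impossibility results for local ERF are proved only for $k=1$ or $k=2$, which leaves room for better guarantees at larger treewidth.

We close all three gaps. For every $k\ge2$, we prove the following in the single-peaked setting.

- Some market has no PE and locally EF-$(k-1)$ matching (Theorem 3). Hence the best level of local EF compatible with PE is exactly $k$.
- For every integer $e\ge0$, some market has no PE matching that is both locally ERF-$(k-1)$ and locally EF-$e$ (Theorem 5). In contrast, local ERF-$k$ and local EF-$k$ can always be achieved together with PE.
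- PE cannot be guaranteed together with local ERF-$(k-2)$, and no deterministic SP and PE mechanism is locally ERF-$(k-1)$ (Theorem 6).

We also treat general school preferences (Theorem 7). Combining these results with the mechanisms of [7] gives our main result, Theorem 8, which is summarized in Table 1. We propose no new mechanism: the theorem shows that the existing ones attain every pair of bounds that can be guaranteed on these classes.

**Table 1.** The least $e$ for which PE, local ERF-$r$ and local EF-$e$ can be guaranteed together on graphs of treewidth $k\ge2$. The value $\infty$ means that no bound is imposed. "None" means that PE and local ERF-$r$ already cannot be guaranteed in that row.

| Schools' preferences | $r\le k-2$ | $r=k-1$ | $k\le r<\infty$ | $r=\infty$ |
|---|---|---|---|---|
| single-peaked | none | $\infty$ | $k$ | $k$ |
| single-peaked, SP required | none | none | $k$ | $k$ |
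| general, with or without SP | none | none | $\infty$ | $k$ |

The constructions behind Theorems 3 and 5 use Pareto efficiency to force a seat on a particular student whom the school ranks low. In Theorem 3, giving the seat to a higher-ranked applicant would create a trading cycle. In Theorem 5, it would force a long sequence of further assignments, all envied by one student.

### 1.1 Related work

The closest work is [7], from which we take the model, the local fairness notions and all existence results. EF-$k$ is due to Cho et al. [4], who studied it under distributional constraints. Wakasugi et al. [8] determine when bounded envy received is compatible with a relaxation of nonwastefulness under hereditary constraints. They trace the envy-received notion to their own work of 2024. Our markets have only ordinary quotas, and we require full Pareto efficiency.

Hamdan [5] measures justified envy by the difference in priority ranks. He shows that, with $n$ agents, PE can be guaranteed only if differences of $n-2$ are tolerated. That measure does not count envied or envious students and involves no graph. Restricting objections to a network also appears in local stability [2] and in local envy-freeness for house allocation [3].

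Several of our building blocks extend small known examples. For $k=2$, the contest of Subsection 3.1 is a variant of the classical three-student example [1, 6]. Theorem 6(b) extends [7, Theorem 6], whose proof also uses two schools with opposite rankings. Theorem 7(a) extends the path example of [7, Theorem 5].

## 2 Model

We write $[z]=\{1,\dots,z\}$.

### 2.1 Markets and tree decompositions

A *market* consists of a finite set $I$ of students, a finite set $S$ of schools with quotas, their preferences, and an undirected *acquaintance graph* $G$ on $I$. Each student $i$ has a strict preference $\succ_i$ over $S\cup\{\emptyset\}$. Her *list* consists of the schools that she prefers to $\emptyset$, from best to worst. Each school $s$ has a strict preference $\succ_s$ over $I$. The model of [7] also permits unavailable contracts and unacceptable students, but our constructions need neither.

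A *matching* is a map $Y:I\to S\cup\{\emptyset\}$ that respects the quotas. Student $i$ *holds* $s$ if $Y(i)=s$, and is *unmatched* if $Y(i)=\emptyset$.

**Definition 1 (treewidth).** A *tree decomposition* of $G$ is a tree whose nodes are subsets of $I$, called *bags*. The bags containing any given student must form a nonempty subtree, and every edge of $G$ must lie in a bag. Its *width* is the largest bag size minus one. The *treewidth* of $G$ is the least width of such a decomposition.

**Definition 2 (single-peaked preferences [7]).** A school's preference is *single-peaked* on a tree decomposition if it can be generated as follows. Visit one bag and put its students, in any order, at the top of the ranking. Then repeatedly visit a bag adjacent to a visited bag and append its unranked students, in any order, until everyone is ranked.

Let $\mathcal M_k$ be the class of markets whose graph has treewidth $k$. Let $\mathcal P_k\subseteq\mathcal M_k$ consist of the markets in which all school preferences are single-peaked on a common tree decomposition of width $k$.

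To construct a market in $\mathcal P_k$, we specify the tree of bags and make two students adjacent exactly when they share a bag. If the largest bag has $k+1$ students, this graph contains a clique of that size and has treewidth exactly $k$. For each school, we specify the top of its ranking by following a path of bags. The rest is completed in any way allowed by Definition 2.

### 2.2 Desirable properties and known guarantees

**Definition 3 (local envy).** In a matching $Y$, student $i$ has *local envy* toward student $i'$ if they are adjacent in $G$ and $i'$ holds a school $s$ with $s\succ_iY(i)$ and $i\succ_si'$.

From now on, "envies" always refers to local envy.

**Definition 4 (levels of local fairness).** Let $r,e\in\{0,1,2,\dots\}\cup\{\infty\}$. A matching is *locally ERF-$r$* if each student is envied by at most $r$ students. It is *locally EF-$e$* if each student envies at most $e$ students. It is *$(r,e)$-fair* if it has both properties.

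**Definition 5 (efficiency and strategyproofness).** A matching is *PE* if no other matching makes every student weakly better off and some student strictly better off. A *mechanism* on a class of markets deterministically selects a matching for each market in the class. It has a property of matchings if all its outputs do. It is *SP* if no student can ever obtain an assignment she prefers by misreporting her preference.

All schools in our constructions have quota one. We use three immediate properties of PE matchings in such markets.

- **(E1)** Every matched student holds a school on her list.
- **(E2)** A school that some student prefers to her assignment is occupied.
- **(E3)** There is no *trading cycle*, that is, no cyclic sequence of two or more distinct matched students in which each prefers the next one's school to her own.

We use (E1) without further mention. The following results are known.

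**Theorem 1 (Takeshima et al. [7, Lemma 13 and Theorems 14–16]).** *Let $k\ge1$.*

*(a) On $\mathcal P_k$, there is a PE and locally ERF-$(k-1)$ mechanism.*

*(b) On $\mathcal M_k$, there is an SP and PE mechanism that is locally ERF-$k$, and there is an SP and PE mechanism that is locally EF-$k$.*

*(c) In a market in $\mathcal P_k$, each school ranks at most $k$ neighbors of any student above that student.*

## 3 Impossibility results

This section proves that the following combinations cannot be guaranteed when $k\ge2$:

- PE and local EF-$(k-1)$ on $\mathcal P_k$ (Subsection 3.1);
- PE, local ERF-$(k-1)$ and a finite level of local EF on $\mathcal P_k$ (Subsection 3.2);
- PE and local ERF-$(k-2)$, or SP, PE and local ERF-$(k-1)$, on $\mathcal P_k$ (Subsection 3.3);
- PE and local ERF-$(k-1)$, or PE and finite levels of both notions, on $\mathcal M_k$ (Subsection 3.4).

### 3.1 PE and local EF-$(k-1)$ under single-peaked preferences

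We begin with a component that leaves one student envying at least $k-1$ others.

A *contest* has $k+1$ students $c_0,c_1,\dots,c_k$, who form a bag, and $k$ schools $a_1,\dots,a_k$, which no other student lists. We call $c_1,\dots,c_k$ its *members* and $c_0$ its *extra student*. Each of these students lists all $k$ schools consecutively, and we call this part of her list her *block*. The preferences are as follows.

- The block of $c_0$ is $a_1,a_2,\dots,a_k$.
- For $j\in[k]$, the block of $c_j$ starts with $a_j$ and continues with the other schools in increasing order of index.
- School $a_j$ ranks the $k+1$ students at the top. It orders them by decreasing index, except that $c_j$ is moved to the last place among them.

**Lemma 2.** *Let $Y$ be a PE matching in which no student of a given contest holds a school that precedes her block. Then exactly one student $c_\ell$ of the contest, called the loser, holds none of $a_1,\dots,a_k$. She envies at least $k-1$ students of the contest, and she envies $k$ of them if she is the extra student.*

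*Proof.* There are $k+1$ students and $k$ seats, so some $c_\ell$ holds none of these seats. By assumption she prefers each of them to her assignment. By (E2) all are occupied, so they are held by the other $k$ students.

We claim that if $c_h$ holds $a_j$, then $h\le j$. Suppose that $h>j$, and let $c_g$ be the holder of $a_h$. Student $c_h$ prefers $a_h$ to $a_j$. Since $g\ne h$ and $j<h$, student $c_g$ prefers $a_j$ to $a_h$. This contradicts (E3).

By the claim and downward induction from $h=k$, every $c_h$ with $h>\ell$ holds $a_h$. Now take $j\in[k]\setminus\{\ell\}$, and let $c_h$ hold $a_j$. If $h=j$, then $a_j$ ranks $c_h$ last in the contest. If $h\ne j$, then $h<\ell$, and $a_j$ compares $c_h$ and $c_\ell$ by their indices. In both cases $c_\ell\succ_{a_j}c_h$.

Thus $c_\ell$ envies the holder of $a_j$ for every $j\in[k]\setminus\{\ell\}$. This set has $k$ elements if $\ell=0$, and $k-1$ elements otherwise. ∎

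Consequently, in a locally EF-$(k-1)$ matching, the loser is a member and envies nobody outside her contest. We now connect several contests so that some loser must envy an outsider.

**Theorem 3.** *For every $k\ge2$, there is a market in $\mathcal P_k$ with unit quotas and $(k+1)(k^2+k+1)$ students that has no PE and locally EF-$(k-1)$ matching.*

*Proof.* **Students and schools.** Start with one contest, called the *root contest*. For each of its $k$ members $y$, create a separate *branch* consisting of the following new students and schools:

- a contest with member set $B=\{b_1,\dots,b_k\}$ and extra student $t_0$;
- for each $j\in[k]$, a contest with member set $C_j$ and extra student $t_j$, in which one member $u_j\in C_j$ is designated;
- further schools $s,s_1,\dots,s_k$.

There are $1+k(k+1)$ contests, and each student belongs to exactly one. This gives the stated number of students.

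Every extra student lists only her block. The other lists are:

| Student | List |
|---|---|
| $y$ | her block, $s$ |
| $b_j$ | $s_j$, $s$, her block |
| $u_j$ | $s$, her block, $s_j$ |
| $c\in C_j\setminus\{u_j\}$ | her block, $s_j$ |

**Tree decomposition.** In the branch of $y$, create a bag $B\cup\{y\}$. Join it to the bag of the root contest and to the bag $B\cup\{t_0\}$. For each $j\in[k]$, attach three further bags to it along the path

$$
B\cup\{y\},\qquad \{y,b_j,u_j\},\qquad C_j\cup\{b_j\},\qquad C_j\cup\{t_j\}.
$$

The bags containing each student form a subtree. The bags $\{y,b_j,u_j\}$ have size $3\le k+1$, and all other bags have size $k+1$.

School $s$ starts its ranking at the bag $B\cup\{y\}$ and puts $y$ last within that bag. School $s_j$ starts at $C_j\cup\{b_j\}$ and puts $b_j$ last within that bag. Each contest school starts at the bag of its contest. Hence the market is in $\mathcal P_k$.

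**Nonexistence.** Suppose that $Y$ is PE and locally EF-$(k-1)$. No school precedes a block in the root contest, so Lemma 2 applies to it. Its loser is a member $y$, who envies nobody outside the root contest. We work in the branch of this $y$.

*Step 1: no $u_j$ holds $s$.* Otherwise $y$ is unmatched. She lists $s$, is adjacent to $u_j$, and satisfies $y\succ_su_j$. She would therefore envy $u_j$, who is outside the root contest.

*Step 2: for each $j$, the contest on $C_j\cup\{t_j\}$ has a loser $v_j\in C_j$, and $v_j$ holds $s_j$.* By Step 1, Lemma 2 applies to this contest. Its loser $v_j$ is a member and envies no outsider.

Suppose that $v_j$ does not hold $s_j$. Then she is unmatched, so $s_j$ is occupied by (E2). The other members of $C_j$ hold contest schools, so the holder of $s_j$ is $b_j$. But $v_j$ is adjacent to $b_j$ and $v_j\succ_{s_j}b_j$. Thus $v_j$ envies the outsider $b_j$, a contradiction.

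*Step 3: no $b_j$ holds $s$.* Suppose that $b_j$ holds $s$. She prefers $s_j$, which is held by $v_j$.

If $v_j=u_j$, then $v_j$ prefers $s$ to $s_j$, and $b_j,v_j$ form a trading cycle. If $v_j\ne u_j$, then $u_j$ holds a school $a$ of their contest. Student $v_j$ prefers $a$ to $s_j$, and $u_j$ prefers $s$ to $a$. Hence $b_j,v_j,u_j$ form a trading cycle. Both cases contradict (E3).

*Step 4: some student envies $k$ students.* By Steps 2 and 3, each $b_j$ holds neither $s_j$ nor $s$, so she prefers $s$ to her assignment. By (E2), $s$ is occupied. By Steps 1 and 3, its holder is $y$. Every $b_j$ is adjacent to $y$ and is ranked above $y$ by $s$. Hence every $b_j$ envies $y$.

Moreover, no student of $B\cup\{t_0\}$ holds a school preceding her block, so Lemma 2 applies to this contest. If its loser is $t_0$, she envies $k$ students. If its loser is some $b_j$, she envies at least $k-1$ students of the contest and also $y$. In either case $Y$ is not locally EF-$(k-1)$. ∎

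The assumption $k\ge2$ is used only to accommodate the bags $\{y,b_j,u_j\}$. The width stays at $k$ because $y$ needs to know just one member of $C_j$. Whichever member loses, the trading cycle in Step 3 passes through $u_j$.

### 3.2 PE, local ERF-$(k-1)$ and local EF-$e$ under single-peaked preferences

We next show that no finite bound on envy held can be added to Theorem 1(a). Fix $k\ge2$ and an integer $e\ge0$. Put $m=e+1$ and $N=2m(k-1)$, and note that $N\ge k$.

A *ladder* is attached to a student $h$, its *hub*, and to a school $d_0$, its *entrance*. It has new schools $d_1,\dots,d_m$ and new students $p_1,\dots,p_N$. In order of index, these students are divided into groups

$$
W_1,\ F_1,\ W_2,\ F_2,\ \dots,\ W_m,\ F_m,
$$

each of size $k-1$. The lists are as follows, where $d_*\ne d_0$ is a school outside the ladder.

| Student | List |
|---|---|
| $h$ | $d_*,d_0,d_1,\dots,d_m$ |
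| each student in $W_j$ | $d_j,d_{j-1}$ |
| each student in $F_j$ | $d_j$ |

Nobody else lists $d_1,\dots,d_m$. The bags of the ladder are $\{h,p_i,\dots,p_{i+k-1}\}$ for $i=1,\dots,N-k+1$, joined in a path in this order. The ranking of each of $d_0,\dots,d_m$ begins with

$$
h\succ p_N\succ p_{N-1}\succ\dots\succ p_1.
$$

This ranking is obtained by following the path from its last bag to its first.

**Lemma 4.** *Let $Y$ be a PE and $(k-1,e)$-fair matching of a market containing a ladder. If the hub holds neither $d_*$ nor $d_0$, then all students in $W_1$ are unmatched.*

*Proof.* For $j\in[m]$, let $P(j)$ be the statement that $h$ holds no school preceding $d_j$ on her list. The hypothesis is $P(1)$. We first observe:

$$
\text{if } P(j) \text{ holds, then no student in } W_j \text{ holds } d_j. \tag{1}
$$

Indeed, suppose that $p_i\in W_j$ holds $d_j$. The students $p_{i+1},\dots,p_{i+k-1}$ belong to $W_j\cup F_j$, so $d_j$ is their first choice. By $P(j)$, the hub also prefers $d_j$ to her assignment. These $k$ students are adjacent to $p_i$ and are ranked above her by $d_j$. This violates local ERF-$(k-1)$.

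By (1), no student in $W_1$ holds $d_1$. It remains to rule out that one of them holds $d_0$, so suppose that one does. We prove the following by induction on $j\in[m]$:

$$
P(j)\text{ holds, and } d_{\ell-1}\text{ is held by a student in }W_\ell\text{ for every }\ell\in[j]. \tag{2}
$$

This is true for $j=1$. Assume it for some $j<m$.

For each $\ell\in[j]$, the holder of $d_{\ell-1}$ prefers $d_\ell$, and $h$ prefers $d_0$ to $d_j$. If $h$ held $d_j$, the holders of $d_0,\dots,d_j$ would form a trading cycle. Hence $h$ does not hold $d_j$, and $P(j+1)$ follows.

School $d_j$ is occupied, because the holder of $d_{j-1}$ prefers it. Its holder is not $h$ and, by (1), is not in $W_j$. She therefore belongs to $F_j\cup W_{j+1}$.

Suppose that she is $p_i\in F_j$. Then the other students in $F_j$ are unmatched. By (1) for $j+1$, so are all students in $W_{j+1}$. The students $p_{i+1},\dots,p_{i+k-1}$ belong to these two groups and list $d_j$. They and $h$ all envy $p_i$, which violates local ERF-$(k-1)$. Thus the holder of $d_j$ belongs to $W_{j+1}$, completing the induction.

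By (2) for $j=m$, the hub prefers each of $d_0,\dots,d_{m-1}$ to her assignment, and all these schools are held by ladder students. She is adjacent to every ladder student and is ranked first by these schools. She thus envies at least $m=e+1$ students, a contradiction. ∎

**Theorem 5.** *For every $k\ge2$ and every integer $e\ge0$, there is a market in $\mathcal P_k$ with unit quotas that has no PE and $(k-1,e)$-fair matching.*

*Proof.* **Students and schools.** The market consists of a student $x$ and $m=e+1$ disjoint *modules*. Each module has two students $g,h$, two schools $a,b$, and two ladders.

- The first ladder has hub $h$ and entrance $a$, with $b$ in the role of $d_*$. Let $W$ be its first group.
- The second ladder has hub $g$ and entrance $b$, with $a$ in the role of $d_*$. Let $W'$ be its first group.

Thus the list of $h$ begins with $b,a$, and the list of $g$ begins with $a,b$. Student $x$ lists the $m$ copies of $a$, in any order. School $a$ is listed exactly by $W\cup\{g,h,x\}$, and school $b$ exactly by $W'\cup\{g,h\}$.

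**Tree decomposition.** In each module, create a path with the three bags

$$
W\cup\{h,x\},\qquad \{x,g,h\},\qquad W'\cup\{g,h\}.
$$

Join its first bag to the first bag of the ladder of $h$. Join its last bag to the first bag of the ladder of $g$. Finally, join the middle bag of every module to one common bag $\{x\}$. The bags containing each student form a subtree, and the width is $k$.

After the students of its ladder, school $a$ visits $W\cup\{h,x\}$ and then $\{x,g,h\}$. It therefore ranks $x$ next and then $g$. After the students of its ladder, school $b$ visits $W'\cup\{g,h\}$ and ranks $h$ next. Hence the market is in $\mathcal P_k$.

**Nonexistence.** Suppose that $Y$ is PE and $(k-1,e)$-fair. We claim that $g$ holds $a$ in every module. There are two other cases to exclude.

First, suppose that $g$ holds neither $a$ nor $b$. By Lemma 4, all students in $W'$ are unmatched. By (E2), $b$ is occupied, so $h$ holds it. The $k$ students in $W'\cup\{g\}$ prefer $b$ to their assignments, are adjacent to $h$, and are ranked above her by $b$. This violates local ERF-$(k-1)$.

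Second, suppose that $g$ holds $b$. Then $h$ does not hold $a$, since otherwise $g,h$ would form a trading cycle. So $h$ holds neither $b$ nor $a$, and by Lemma 4 all students in $W$ are unmatched. By (E2), $a$ is occupied, so $x$ holds it. The $k$ students in $W\cup\{h\}$ then envy $x$, which again violates local ERF-$(k-1)$.

This proves the claim, and it follows that $x$ is unmatched. In every module, $x$ lists $a$, is adjacent to $g$, and satisfies $x\succ_ag$. She envies all $e+1$ copies of $g$, contradicting local EF-$e$. ∎

### 3.3 Lower bounds on local ERF under single-peaked preferences

The next theorem extends [7, Theorem 7] from $k=2$, and [7, Theorem 6] from $k=1$, to all larger treewidths. Two schools with one seat each suffice.

**Theorem 6.**

*(a) For every $k\ge2$, some market in $\mathcal P_k$ has no PE and locally ERF-$(k-2)$ matching.*

*(b) For every $k\ge1$, no mechanism on $\mathcal P_k$ is SP, PE and locally ERF-$(k-1)$.*

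*Proof.* Let the students be $1,\dots,4k$. The bags are $\{i,\dots,i+k\}$ for $i\in[3k]$, joined in a path. School $s$ ranks the students as $1\succ2\succ\dots\succ4k$, and school $s'$ uses the reverse ranking. Both preferences are single-peaked on this decomposition.

A student has *type A* if her list is $s',s$, and *type B* if her list is $s,s'$. Divide the students into four consecutive groups $V_1,\dots,V_4$ of size $k$. We consider the profiles in which all of $V_1$ has type A, all of $V_4$ has type B, and each other student has one of the two types.

In a PE matching, both schools are occupied by (E2), and at least one holder has her first choice by (E3). Suppose that a type A student $i$ holds $s'$. Since $i\notin V_4$, she has the $k$ neighbors $i+1,\dots,i+k$, all ranked above her by $s'$. Each of them envies $i$ unless that neighbor has type B and holds $s$. The case in which a type B student holds $s$ is symmetric.

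Hence some student is envied by at least $k-1$ students, which proves (a). The argument also shows that every PE and locally ERF-$(k-1)$ matching has the following form:

$$
\text{a type A student } i \text{ holds } s',\quad \text{a type B student } j \text{ holds } s,\quad i<j\le i+k. \tag{3}
$$

For (b), suppose that a mechanism has all three properties. Both types list both schools. By SP, a student who is unmatched under one of her types is therefore unmatched under the other, when all other reports are fixed.

*Claim: if all of $V_3$ has type A, then nobody in $V_2$ is matched.* We use induction on the number of type B students in $V_2$. Any such student would be unmatched if she changed to type A, by the induction hypothesis. By SP she is unmatched at the present profile too. (In the base case there is no such student.) If a type A student in $V_2$ were matched, then (3) would give a matched type B student in $V_2\cup V_3$. There is none, so the claim follows.

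Symmetrically, if all of $V_2$ has type B, then nobody in $V_3$ is matched.

Now give $V_1,V_2,V_3,V_4$ the types A, B, A, B, respectively. Nobody in $V_2\cup V_3$ is matched. The students in (3) thus satisfy $i\in V_1$ and $j\in V_4$, contradicting $j\le i+k$. ∎

### 3.4 Lower bounds under general preferences

We now drop single-peakedness.

**Theorem 7.** *Let $k\ge1$.*

*(a) Some market in $\mathcal M_k$ with unit quotas has no PE and locally ERF-$(k-1)$ matching.*

*(b) For all integers $r,e\ge0$, some market in $\mathcal M_k$ with unit quotas has no PE and $(r,e)$-fair matching.*

*Proof.* (a) Let $G$ be complete bipartite, with sides $H$ and $L$ of sizes $k$ and $k+1$. Its treewidth is $k$. Students in $H$ have the list $s,s'$, and students in $L$ have the list $s',s$. School $s$ ranks $L$ above $H$, and school $s'$ ranks $H$ above $L$.

Both schools are occupied in any PE matching. If a student in $H$ holds $s$, then at least $k$ students in $L$ are unmatched and envy her. Otherwise a student in $L$ holds $s$. By (E3), the holder of $s'$ is then also in $L$. All $k$ students in $H$ are unmatched and envy that holder.

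(b) Take a star with center $h$ and $r+e+2$ leaves. To make the treewidth exactly $k$, add a disjoint clique of $k+1$ students with empty lists. The center has the list $s,d_1,\dots,d_{e+1}$, and every leaf has the list $d_1,\dots,d_{e+1},s$. School $s$ ranks $h$ last, and every $d_j$ ranks $h$ first.

Consider a PE matching. If $h$ holds $s$, then at least $r+1$ leaves are unmatched and envy her. Otherwise a leaf holds $s$ by (E2). By (E3), $h$ then holds no $d_j$, so she is unmatched. By (E2), every $d_j$ is held by a leaf, and $h$ envies these $e+1$ leaves. ∎

**Remark (complete lists).** The results of this section do not depend on short lists. For each student $i$, add a school $o_i$ with one seat and any preference allowed in the class. Place $o_i$ directly after the original list of $i$, followed by all remaining schools.

Suppose that some student $i$ does worse than $o_i$ in a PE matching. By (E2), $o_i$ is held by another student $j$, who then does worse than $o_j$. Repeating this argument produces a trading cycle. So every student obtains $o_i$ or better. Reading $o_i$ as $\emptyset$ gives a PE matching of the original market with the same local envy, and the proofs apply as before.

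## 4 Characterization of the achievable levels of local fairness

We can now determine all pairs of bounds that can be guaranteed together with Pareto efficiency.

**Theorem 8.** *Let $k\ge2$ and $r,e\in\{0,1,2,\dots\}\cup\{\infty\}$.*

*(i) Every market in $\mathcal P_k$ has a PE and $(r,e)$-fair matching if and only if*

$$
\min\{r,e\}\ge k\qquad\text{or}\qquad(r,e)=(k-1,\infty).
$$

*(ii) There is an SP, PE and $(r,e)$-fair mechanism on $\mathcal P_k$ if and only if $\min\{r,e\}\ge k$.*

*(iii) Every market in $\mathcal M_k$ has a PE and $(r,e)$-fair matching if and only if*

$$
\min\{r,e\}\ge k\qquad\text{and}\qquad\max\{r,e\}=\infty.
$$

*The same condition characterizes the existence of an SP, PE and $(r,e)$-fair mechanism on $\mathcal M_k$.*

*All three statements remain true when the classes are restricted to unit quotas.*

*Proof.* We first prove sufficiency. By Theorem 1(c), every matching of a market in $\mathcal P_k$ is locally ERF-$k$. The locally EF-$k$ mechanism of Theorem 1(b) is therefore SP, PE and $(k,k)$-fair on $\mathcal P_k$. Theorem 1(a) gives the pair $(k-1,\infty)$ in (i). The two mechanisms of Theorem 1(b) give the pairs $(k,\infty)$ and $(\infty,k)$ in (iii). Increasing $r$ or $e$ only weakens the requirement.

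We now prove necessity. Since $\mathcal P_k\subseteq\mathcal M_k$, Theorem 3 forces $e\ge k$ in all three statements.

In (i), Theorem 6(a) forces $r\ge k-1$, and Theorem 5 forces $e=\infty$ when $r=k-1$. In (ii), Theorem 6(b) forces $r\ge k$. In (iii), Theorem 7(a) forces $r\ge k$, and Theorem 7(b) shows that $r$ and $e$ cannot both be finite. All markets used in these theorems have unit quotas. ∎

For $k=1$, statement (i) changes: Theorem 1(a) gives a PE matching without local envy, so every pair is achievable. Statements (ii) and (iii) remain valid. Indeed, local EF-$0$ equals local ERF-$0$, so Theorems 6(b) and 7(a) also supply the bound $e\ge1$.

## 5 Discussions and concluding remarks

For each treewidth $k\ge2$, we have determined the worst-case bounds on local envy held and local envy received that are compatible with Pareto efficiency. The two notions behave differently under single-peaked preferences. Single-peakedness lowers the best bound on envy received from $k$ to $k-1$, whereas the best bound on envy held remains $k$. A designer who insists on the bound $k-1$ must give up both strategyproofness and every bound on envy held that depends only on $k$.

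Two questions remain. First, the market in Theorem 5 has $O(k(e+1)^2)$ students. For fixed $k\ge2$, PE and local ERF-$(k-1)$ can therefore force a student to envy $\Omega(\sqrt n)$ others in a market with $n$ students. We do not know whether this growth rate is the worst possible. Second, the decompositions in Theorems 3 and 5 branch. We do not know whether these theorems continue to hold when the schools' preferences must be single-peaked on a path decomposition of width $k$.
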